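# RoundFed: A Sharp Threshold for Certifying Federated Learning against Model Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified radius bounds how far an attacker can move a trained model from the model that clean training would have produced. For nonconvex losses, the radius proved for SparseFed grows exponentially with the length of training. We determine the best radius that any protocol can certify. Let $N$ be the standard bound on the number of steps that top-$k$ gradient descent needs to reach gradient size $\epsilon$. Up to logarithmic factors, there is a threshold at an attack budget of $\epsilon/(Nk)$ per round. Below it, a protocol with a public random seed certifies radius zero. Above it, every protocol that makes comparable progress in polynomially many rounds can be displaced by a constant fraction of the whole training path. If the server sees individual updates with spread $G$, the same dichotomy occurs when a fraction $\epsilon/(GN\sqrt k)$ of the devices is compromised.

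## 1 INTRODUCTION

In cross-device federated learning, compromised devices can take part in every round and know the defense in full. Clipping and robust aggregation limit what they do in one round. Training is iterative, however. Once the model has moved slightly, honest devices compute their gradients at the wrong point and enlarge the error themselves.

Panda et al. (2022) named this effect *propagation error* and proposed top-$k$ sparsification to control it. Their defense, SparseFed, has certified radius $\Lambda(1+2kc)^{\Lambda}(\rho+2\gamma)$ when $2k\le d$. Here $d$ is the dimension, $\Lambda$ the cumulative learning rate, $c$ a smoothness constant, $\rho$ the attack budget and $\gamma$ the sparsification error. Sparsity improves the base of the exponential, but the exponential remains.

This leaves three questions. Can propagation error be removed for nonconvex losses? How much does sparsity help? What is out of reach for every defense?

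**Contributions.** We answer these questions up to logarithmic factors. Consider an $L$-smooth loss with initial suboptimality $\Delta$, and let $N=L\Delta/\epsilon^2$. Top-$k$ descent travels a distance $O(\Delta/\epsilon)$, so a radius of that order is trivial. We give the protocol a random seed that the attacker also knows. With probability $1-\beta$ over the seed, the certificate must hold against all attacks at once.

| The server sees | Attack | Threshold, up to logarithms | Best radius below | Best radius above |
|---|---|---|---|---|
| the average gradient | adds a vector of norm $\rho$ | $\rho\approx\beta\epsilon/(Nk)$ | $0$ | $\Theta(\Delta/\epsilon)$ |
| all updates, with spread $G$ | replaces a fraction $p$ | $p\approx\beta\epsilon/(GN\sqrt k)$ | $0$ | $\Theta(\Delta/\epsilon)$ |

The last column holds up to $\rho\approx\epsilon$ and $p\approx\epsilon/G$. There is therefore a wide range of budgets in which training provably succeeds under attack, yet no nontrivial radius can be certified.

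The upper bounds are attained by RoundFed, which rounds each update with the public seed. Our main result is the matching lower bound. It allows the protocol arbitrary queries, memory and computation, so it covers error feedback, momentum, sketching and robust aggregation.

## 2 ROUNDFED

We first extend the certified radius to seeded protocols. We then describe RoundFed and state its guarantees. All proofs are in Appendix A.

### 2.1 Certified radius with a public seed

**Notation:** $\|\cdot\|$ is the Euclidean norm. The vector $\mathrm{top}_k(u)$ keeps $k$ entries of $u$ of largest magnitude, with ties broken in any way, and zeroes the rest. The norm $\|u\|_{(k)}=\|\mathrm{top}_k(u)\|$ is at most $\|u\|$, with equality when $k=d$.

The class $\mathcal F$ consists of all $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. We assume $N=L\Delta/\epsilon^2\ge1$. From here on, $c$ and $C$ denote positive absolute constants that may change from line to line.

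A $T$-round *protocol* broadcasts a model in each round, receives a reply, and finally outputs a model. Each choice is an arbitrary measurable function of the seed and the earlier replies.

**Definition 1 (Poisoning attack).** Suppose the protocol broadcasts $\theta$.

- In the *sum model*, the clean reply is $\nabla f(\theta)$. An attack with budget $\rho$ adds a vector of norm at most $\rho$ in each round.
- In the *device model*, the clean reply is a list $x_1,\dots,x_n$, given by a fixed function of $\theta$ and the round. Its mean $\bar x$ satisfies $\|\bar x-\nabla f(\theta)\|\le\epsilon/8$ and $\|x_i-\bar x\|\le G$ for all $i$, where $G\ge\epsilon$. An attack with budget $p$ replaces at most $pn$ entries in each round by arbitrary vectors.

Attacks may depend on the loss and on the entire seed.

The sum model describes SparseFed's server, which only uses the average of the updates. If updates are clipped to norm $G$, then a fraction $p$ of the devices has budget $\rho\le2pG$.

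A protocol that never trains has radius zero, so we must also require progress. We measure it against undefended top-$k$ descent under its worst small perturbation.

**Definition 2 (Baseline).** A *baseline run* starts at $\theta=0$. At each step it takes any $u$ with $\|u-\nabla f(\theta)\|_{(k)}\le\epsilon/4$ and sets $v=\mathrm{top}_k(u)$. It stops if $\|v\|\le3\epsilon/4$, and otherwise moves to $\theta-v/L$. The *guaranteed progress* $\mathrm{Prog}(f)$ is the infimum of $f(0)-f(\theta_{\rm end})$ over all baseline runs.

**Definition 3 (Certified defense).** A protocol is an $(R,\beta)$-*certified defense* at a given budget if, on every instance with $f\in\mathcal F$, both of the following hold with probability at least $1-\beta$ over the seed.

1. The clean output $\theta$ is *useful*: $f(0)-f(\theta)\ge\mathrm{Prog}(f)/2$.
2. Every attack yields an output $\theta^*$ with $\|\theta^*-\theta\|\le R$.

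Once the seed is fixed, the second condition is the certified radius of Panda et al., in the Euclidean norm.

**Proposition 1 (The trivial radius).** *Every baseline run takes fewer than $11N$ steps, has length at most $8\Delta/\epsilon$, and ends with $\|\nabla f\|_{(k)}\le\epsilon$. A $(16\Delta/\epsilon,0)$-certified defense exists whenever $\rho\le\epsilon/4$ or $p\le\epsilon/(56G)$.*

### 2.2 Security analysis of RoundFed

**Removing propagation error.** If an attack changes no update, then the honest devices always receive the clean model, and nothing propagates. A fixed rounding rule cannot ensure this, because a reply may lie on the boundary of a rounding cell. A random rule makes that event unlikely, even when its randomness is published.

> **Algorithm 1 (RoundFed).** Set $\theta=0$. Repeat at most $T_0=\lceil12N\rceil$ times:
> 1. Broadcast $\theta$ and receive the reply.
> 2. Turn the reply into a $k$-sparse vector $v$ by Rule S or Rule D, using a fresh part of the seed.
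> 3. If $\|v\|\le3\epsilon/4$, stop. Otherwise set $\theta\leftarrow\theta-v/L$.
>
> Output $\theta$.

**Rule S (sum model).** Let $h=\epsilon/(4\sqrt k)$. A *codeword* is a vector in $h\mathbb Z^d$ with at most $k$ nonzero entries. For a reply $g$, its score is
$$s_g(v)=\min\{\|u-g\|_{(k)}:\ v\text{ is a possible value of }\mathrm{top}_k(u)\}.$$
The seed provides a threshold $\tau$, uniform in $[\epsilon/8,\epsilon/4]$, and independent uniform priorities for all codewords. Return the codeword of highest priority among those with $s_g(v)\le\tau$.

**Rule D (device model).** Let $\pi_g$ be the density of $\mathcal N(g,\sigma^2I_d)$, where
$$\sigma=\frac{\epsilon}{8\sqrt{2k\log(4dT_0/\beta)}}.$$
The seed provides a unit-intensity Poisson process of points $(w,a,t)\in\mathbb R^d\times(0,\infty)^2$. Let $\mathrm{Rd}(g)$ be the $w$-component of the point with the smallest $t$ among those with $a\le\pi_g(w)$.

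Search for a set $I$ of at least $(1-p)n$ replies with the following property: $\mathrm{Rd}$ takes the same value $u$ on the means of all subsets of $I$ that omit at most $pn$ of its members. Return $\mathrm{top}_k(u)$, or $0$ if there is no such set.

**Theorem 1 (Radius zero).** *Let $0<\beta\le1/10$ and $1\le k\le d$. RoundFed is a $(0,\beta)$-certified defense*

*(a) in the sum model, if $\displaystyle\rho\le\frac{c\,\beta\epsilon}{Nk\log(2d/k)}$;*

*(b) in the device model, if $p\le1/4$ and $\displaystyle p\sqrt{\log(1/p)}\le\frac{c\,\beta\epsilon}{GN\sqrt{k\log(dN/\beta)}}$.*

*Moreover, with probability $1-\beta$ the clean run is a baseline run and every attacked run coincides with it.*

Rule D gains a factor $\sqrt k$ because its search reduces every attack to the deletion of honest replies. The directions available to the attacker then do not depend on the current round's seed.

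### 2.3 Efficiency and convergence analysis of RoundFed

**Convergence:** On the event in Theorem 1, RoundFed achieves the full progress $\mathrm{Prog}(f)$. It reaches $\|\nabla f\|_{(k)}\le\epsilon$ in $O(N)$ rounds, which is the rate of gradient descent.

**Computation:** Rules S and D take exponential server time as written. The following variant takes time $O(d)$ and gives up a factor $\sqrt k$ in the budget.

**Rule F (sum model).** With $h$ as above and a single uniform $U\in[0,1)$, set $u_i=\mathrm{sign}(g_i)\,h\lfloor|g_i|/h+U\rfloor$. Return $\mathrm{top}_k(u)$, breaking ties by a random order of the coordinates.

**Proposition 2.** *With Rule F, the conclusions of Theorem 1 hold for $\rho\le c\beta\epsilon/(Nk^{3/2}\log(2d/k))$, even if the attack is only bounded by $\rho$ in each coordinate.*

## 3 OPTIMALITY

We now show that no protocol does substantially better, even if it settles for a very large radius.

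**Theorem 2 (No nontrivial radius above the threshold).** *Let $0<\beta\le1/10$ and $\ell=\log(TNk/\beta)$. Suppose that $N\ge C\ell$ and $d\ge k\ge C\ell$. No $T$-round protocol is a $(c\Delta/\epsilon,\beta)$-certified defense*

*(a) in the sum model, if $\displaystyle\rho\ge\frac{C\beta\epsilon\,\ell}{Nk}$;*

*(b) in the device model, if $\displaystyle p\ge\frac{C\beta\epsilon\,\ell}{GN\sqrt k}$ and $n$ is sufficiently large.*

The hard losses are easy to train. On each of them, every baseline run closes more than $85\%$ of the gap to the global infimum.

**Why the theorem holds.** The loss has a narrow valley whose cross-section is a randomly embedded torus. The valley passes through about $N/\ell$ blocks. Each block shifts the torus slightly and then stretches the shift with a hyperbolic map. The valley ends in a deep cone, so a useful output identifies a point of the final torus. The proof has three steps.

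1. A protocol cannot learn its absolute position on the torus. Resampling any one block therefore moves its final point, except with probability $e^{-\Omega(k)}$.
2. A gradient depends on at most two blocks. An attacker can therefore perturb all blocks at once without dividing its budget.
3. By Gaussian isoperimetry, each block contributes $\Omega(\rho k/\epsilon)$ to the probability that the certificate fails. By the second step, these contributions add.

**What sparsity buys.** Lowering the sparsity from $d$ to $k$ raises the certifiable budget by a factor $d/k$ in the sum model and $\sqrt{d/k}$ in the device model, up to logarithms. The price is that training is measured against top-$k$ descent. This confirms the intuition behind SparseFed: sparsity helps to the extent that sparse updates suffice for training.

## 4 Related Work

**Certified defenses:** The framework and the idea of using sparsity against propagation error are due to Panda et al. (2022). Xie et al. (2021) certify smoothed predictions under a convexity assumption, and Cao et al. (2021) certify the votes of an ensemble. Recent certificates against data poisoning use differential privacy (Saxena et al., 2026), $f$-divergences (Rose and Oprea, 2026) and integer programming (Sosnin et al., 2026). Robust aggregation (Blanchard et al., 2017; Yin et al., 2018) guarantees convergence under attack, which is different from staying near the clean model. We know of no earlier characterization of the certified radius for nonconvex training.

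**Reproducible optimization:** Ahn et al. (2022) and Zhang et al. (2023) bound the distance between runs with inexact gradients on convex problems. Srivastava et al. (2024) replicate training exactly by rounding and passing a log of rounding decisions from one run to the other. Such a log is unavailable here, because the clean run is never executed.

**Replicability and rounding:** Our upper bounds build on known tools. Rounding with a shared seed is central to replicable learning (Impagliazzo et al., 2022). Rules S and F adapt the random-threshold, random-priority argument of Calinescu et al. (2001). Rule D combines correlated sampling (Holenstein, 2007) with a subset search in the spirit of resilience (Steinhardt et al., 2018).

**Lower bounds:** Kindler et al. (2008) and Hopkins et al. (2024) connect a single rounding step to isoperimetry. Banihashem et al. (2026) prove that the costs of replicability accumulate over adaptively posed problems, all of which must be answered replicably. In our setting there is one fixed loss, the protocol chooses its own queries, and only its final output must be approximately stable. Our construction also draws on hidden chains (Carmon et al., 2020), random projections of manifolds (Baraniuk and Wakin, 2009) and ball carving (Charikar et al., 1998).

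## 5 Discussion

For smooth nonconvex losses, the optimal certified radius is either zero or trivial, apart from a polylogarithmic window of budgets. Public randomness removes the exponential propagation error, but the tolerable budget must still shrink linearly with the length of training. At practical values of $N$ and $k$, the threshold is small. A certificate for larger budgets must use more structure than smoothness, rely on secret randomness, or concern something other than the distance between parameters.

---

# Supplemental Material

- Appendices A.1 and A.2 prove Propositions 1 and 2 and Theorem 1.
- Appendix A.3 proves the isoperimetric lemma.
- Appendices A.4 and A.5 construct the hard losses.
- Appendix A.6 shows that every block affects the output.
- Appendix A.7 proves Theorem 2.
- Appendix B lists limitations.

## A Proofs

We use three standard facts. The standard Gaussian measure is denoted by $\gamma$.

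**(F1) Isoperimetry** (Borell, 1975, with the coarea formula). For Lipschitz $h:\mathbb R^D\to[0,1]$,
$$\int\|\nabla h\|\,d\gamma\ge\int_0^1\mathcal I(\gamma\{h>t\})\,dt.$$
The profile $\mathcal I$ is concave and symmetric about $1/2$. It satisfies $\mathcal I(\mu)\ge c\mu\sqrt{\log(1/\mu)}$ for $\mu\le1/2$.

**(F2) Concentration** (Ledoux, 2001). If $S$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{S-\mathbb ES}\le e^{a^2/2}$ and $\Pr[S\ge\mathbb ES+t]\le e^{-t^2/2a^2}$.

**(F3) Matrix deviation and Dudley's bound** (Liaw et al., 2017; Vershynin, 2018). Let $\Gamma$ have $K$ rows and independent $\mathcal N(0,1/K)$ entries. Let $\mathcal S$ lie in the ball of radius $a$ about the origin, and let $w(\mathcal S)=\mathbb E_{\zeta\sim\gamma}\sup_{v\in\mathcal S}\langle\zeta,v\rangle$. With probability at least $1-2e^{-t^2}$,
$$\sup_{v\in\mathcal S}\big|\|\Gamma v\|-\|v\|\big|\le C\,\frac{w(\mathcal S)+ta}{\sqrt K}.$$
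Also, $w(\mathcal S)\le C\int_0^\infty\sqrt{\log\mathrm{Cov}(\mathcal S,t)}\,dt$, where $\mathrm{Cov}$ is the covering number.

### A.1 Baseline runs

*Proof of Proposition 1.* If a step is taken, then $\|v\|>3\epsilon/4$, and so
$$\langle\nabla f(\theta),v\rangle\ge\|v\|^2-\tfrac\epsilon4\|v\|\ge\tfrac23\|v\|^2.$$
By smoothness, $f$ falls by at least $\|v\|^2/(6L)$. This exceeds both $3\epsilon^2/(32L)$ and $\epsilon/8$ times the step length, which bounds the number of steps and their total length. At the end, $\|\nabla f\|_{(k)}\le\|v\|+\epsilon/4\le\epsilon$.

If $\rho\le\epsilon/4$, every attacked run of top-$k$ descent is a baseline run. This gives the radius in the sum model.

In the device model, average any set of at least $(1-p)n$ replies with diameter at most $2G$. The untouched replies form such a set. Any such set contains an untouched reply, so all its members are within $3G$ of the clean mean $\bar x$. Its untouched members omit at most $2pn$ clean replies, so their deviations from $\bar x$ sum to a vector of norm at most $2pnG$. The average is therefore within $5pG/(1-p)\le\epsilon/8$ of $\bar x$. Top-$k$ descent on these averages is again a baseline run. ∎

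### A.2 Security of RoundFed

Call a round of the clean run *stable* if no permitted change to its reply changes $v$. If all rounds are stable, then by induction every attacked run equals the clean run. The clean reply in a round is independent of that round's seed. It thus suffices to bound the probability of instability for a fixed reply and multiply by $T_0\le13N$.

*Proof of Theorem 1(a).* Rounding $g$ to the nearest point of $h\mathbb Z^d$ shows that some codeword has score at most $h\sqrt k/2=\epsilon/8$. The returned codeword has score at most $\epsilon/4$, so the clean run is a baseline run.

A codeword with score at most $\epsilon/2$ is supported in a set of $k$ coordinates, on which it is within $2h\sqrt k$ of $g$. A ball of radius $2\sqrt k$ in $\mathbb R^k$ contains at most $(2.5\sqrt{2\pi e})^k\le11^k$ integer points, by comparing volumes. There are therefore at most $(30d/k)^k$ such codewords. List them as $v_1,v_2,\dots$ in order of increasing score.

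An attack changes every score by at most $\rho\le\epsilon/4$. Let $v^+$ have the highest priority among codewords with $s_g\le\tau+\rho$. If $s_g(v^+)\le\tau-\rho$, then $v^+$ is returned under every attack.

Otherwise $v^+=v_i$ for some $i$ with $|s_g(v_i)-\tau|\le\rho$, and $v_i$ has the highest priority among $v_1,\dots,v_i$. For fixed $i$, these two events are independent and have probabilities at most $16\rho/\epsilon$ and $1/i$. The round is therefore unstable with probability at most
$$\frac{16\rho}{\epsilon}\Big(1+k\log\frac{30d}k\Big).\qquad∎$$

*Proof of Proposition 2.* We have $\|u-g\|_{(k)}\le h\sqrt k=\epsilon/4$, so the clean run is a baseline run. Order the coordinates so that $|g_1|\ge|g_2|\ge\cdots$, and set $a_i^\pm=\lfloor(|g_i|\pm\rho)/h+U\rfloor$. Let $I$ be the top $k$ coordinates according to $a^+$, with the random tie-breaking.

If $a_i^+=a_i^-$ for all $i\in I$, then no attack changes the selected set or its rounded values. Signs are preserved because $a_i^-\ge1$ implies $|g_i|>\rho$.

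Now $\Pr[a_i^+\ne a_i^-]\le2\rho/h$. Given $U$, we have $i\in I$ only if $i$ is among the first $k$ of $1,\dots,i$ in the random order. The round is therefore unstable with probability at most
$$\frac{2\rho}h\sum_{i\le d}\min(1,k/i)\le\frac{8\rho k^{3/2}}{\epsilon}\log\frac{ed}k.\qquad∎$$

*Proof of Theorem 1(b).* On any bounded set of vectors $g$, the upper envelope of the densities $\pi_g$ is integrable and the lower envelope is positive. So $\mathrm{Rd}$ is almost surely defined everywhere. For fixed $g$, $\mathrm{Rd}(g)$ has density $\pi_g$.

For the clean reply, write $\bar x_I$ for the mean over $I$, and let
$$Z=\{\bar x_I-\bar x:\ |I|\ge(1-2p)n\}.$$
Suppose $\mathrm{Rd}$ is constant on $\bar x+Z$. Under any attack, the untouched replies pass the test in Rule D. Conversely, take any set that passes and delete its corrupted members. The remaining mean lies in $\bar x+Z$, so the value found is $\mathrm{Rd}(\bar x)$. Hence the round is stable.

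Let $S=\max_{z\in Z}|\langle\zeta,z\rangle|/\sigma$ with $\zeta\sim\gamma$, and let $a=\max_{z\in Z}\|z\|/\sigma$. The map $\mathrm{Rd}$ is constant on $\bar x+Z$ if the first Poisson point under $\max_z\pi_{\bar x+z}$ also lies under $\min_z\pi_{\bar x+z}$. At the point $\bar x+\sigma\zeta$,
$$\pi_{\bar x+z}/\pi_{\bar x}=\exp\big(\langle\zeta,z\rangle/\sigma-\|z\|^2/2\sigma^2\big).$$
By Jensen's inequality and (F2), the probability of that event is
$$\frac{\int\min_z\pi_{\bar x+z}}{\int\max_z\pi_{\bar x+z}}\ge\frac{\mathbb Ee^{-S-a^2/2}}{\mathbb Ee^S}\ge e^{-2\mathbb ES-a^2}.$$
Since $a\le\sqrt{\pi/2}\,\mathbb ES$, the round is unstable with probability at most $3\,\mathbb ES$.

To bound $\mathbb ES$, note that $\bar x_I-\bar x=-|I|^{-1}\sum_{i\notin I}(x_i-\bar x)$ and $|I|\ge n/2$. With $t=G\sqrt{2\log(1/p)}$,
$$\sigma\,\mathbb ES\le4pt+\frac2n\sum_i\mathbb E\big(|\langle\zeta,x_i-\bar x\rangle|-t\big)_+\le CpG\sqrt{\log(1/p)}.$$
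Under the assumption on $p$, all rounds are therefore stable with probability at least $1-\beta/2$.

Finally, by the choice of $\sigma$, with probability at least $1-\beta/2$ every round has $\|\mathrm{Rd}(\bar x)-\bar x\|_\infty\le\epsilon/(8\sqrt k)$. When both events hold, the clean run is a baseline run. ∎

### A.3 An isoperimetric lemma

**Lemma 1.** *Let $\omega=(\omega_1,\dots,\omega_B)$ consist of independent standard Gaussian vectors, and let $\omega_0$ be an independent random variable. Let $(E_a)$ be finitely many sets of values of $\omega$, which may depend on $\omega_0$. Assume the following.*

1. *Points in different sets satisfy $\max_j\|\omega_j-\omega_j'\|\ge\nu$.*
2. *$\Pr[\omega\notin\bigcup_aE_a]\le\beta'\le1/2$.*
3. *For each $j$, if $\omega'$ is obtained by resampling $\omega_j$, then $\omega$ and $\omega'$ lie in the same $E_a$ with probability at most $q\le10^{-3}$.*

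*Then $\nu\le C\beta'/\big(B\sqrt{\log(1/q)}\big)$.*

*Proof.* Let $h_a=(1-2\,\mathrm{dist}(\cdot,E_a)/\nu)_+$, with distance measured in the norm $\max_j\|\omega_j\|$. By duality, $\sum_j\|\nabla_jh_a\|\le2/\nu$ almost everywhere. The sets $\{h_a>0\}$ are disjoint, and $\nabla h_a$ vanishes almost everywhere on $\{h_a=0\}$ and on $E_a$. Therefore
$$\sum_{j=1}^B\ \mathbb E\sum_a\|\nabla_jh_a\|\le2\beta'/\nu.\tag{1}$$

Fix $j$ and condition on everything except $\omega_j$. Let $\mu_a$ be the conditional probability of $E_a$. We have $\mathbb E\sum_a\mu_a\ge1/2$ and $\mathbb E\sum_a\mu_a^2\le q$. So with probability at least $1/3-1/6$, both
$$\sum_a\mu_a\ge1/4\quad\text{and}\quad\max_a\mu_a\le\sqrt{6q}\le1/8.$$

Suppose these hold. For $0<t<1$, the set $\{h_a>t\}$ contains $E_a$ and misses all the other sets. Its conditional measure thus lies in $[\mu_a,1-\mu_a]$. By (F1),
$$\mathbb E_{\omega_j}\sum_a\|\nabla_jh_a\|\ge\sum_a\mathcal I(\mu_a)\ge c\sqrt{\log(1/q)}.$$
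Each of the $B$ terms in (1) is therefore at least $c\sqrt{\log(1/q)}$. ∎

### A.4 Randomly embedded tori

Rescaling $f$ and $\theta$ preserves $N$, $\rho/\epsilon$, $R\epsilon/\Delta$ and the set of baseline runs. We may therefore take $L$ and $\epsilon$ to be the absolute constants chosen in Lemma 4. Then $\Delta=\Theta(N)$.

**Parameters.** Set
$$K=\lfloor(k-1)/2\rfloor,\qquad b=\lceil TNk/\beta\rceil,\qquad M=b^{10},\qquad J=\lceil\log_2(M\sqrt K)\rceil\le C\ell.$$

- Let $m$ be the largest even integer with $C_1m\log M\le K$, where $C_1$ is the constant in Lemma 2. As $k\ge C\ell$, we have $m\ge2$ and $m\log M\ge K/(2C_1)$.
- Let $B$ be the largest integer such that $P=BJ+1$ satisfies $103P\le\Delta$. As $N\ge C\ell$, we have $B\ge cN/\ell$ and $P=\Theta(N)$.
- Let $Q\ge3^P$ be an integer so large that $\sqrt m/Q$ is a sufficiently small constant multiple of $\rho$.

**Local features.** Let $Y=(\mathbb R/M\mathbb Z)^m$, with Euclidean distance $|y-y'|$. The *sites* are the points of the grid $\mathcal U=(Q^{-1}\mathbb Z/M\mathbb Z)^m$.

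Let $\phi_0(x)=\exp(-1/(4-x^2))$ for $|x|<2$, and $\phi_0(x)=0$ otherwise. Put $\phi(x)=\phi_0(x)/(\sum_{a\in\mathbb Z}\phi_0(x-a)^2)^{1/2}$. Define $\psi:Y\to\mathbb R^{\mathcal U}$ by
$$\psi(y)_u=\prod_{i=1}^mQ^{-1/2}\phi(y_i-u_i).$$
Let $\Gamma$ have independent columns $\Gamma[u]\sim\mathcal N(0,I_K/K)$, one for each site, and put $\Phi(y)=\Gamma\psi(y)$.

Two properties are immediate. The value $\Phi(y)$ uses only columns with $\|u-y\|_\infty<2$. Also, translating the argument of $\Phi$ by a site amounts to permuting the columns of $\Gamma$.

**Lemma 2.** *For suitable absolute constants $C_1$ and $c_0$, the following hold.*

*(a) With probability at least $1-e^{-cK}$, the map $\Phi$ is **regular**, meaning that for all $y,y'$,*
$$0.9\le\|\Phi(y)\|\le1.1,\qquad\|D\Phi(y)\|,\|D^2\Phi(y)\|\le C,\qquad\|\Phi(y)-\Phi(y')\|\ge c_0\min(1,|y-y'|).$$

*(b) For each fixed unit vector $v$, $\Pr[\sup_y\langle v,\Phi(y)\rangle\ge1/2]\le e^{-cK}$.*

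*Proof.* We first prove the bounds for $\psi$. The curve $x\mapsto(\phi(x-a))_{a\in\mathbb Z}$ is smooth and has unit norm. Since $(\log\phi_0)''<0$, the ratio of two consecutive positive entries has nonzero derivative. The curve is therefore an injective immersion. By periodicity and compactness, its speed is at least $c$, its first three derivatives are bounded, and it separates $x$ from $x'$ by at least $c\min(1,|x-x'|)$.

The curve $\psi_1(x)=(Q^{-1/2}\phi(x-u))_u$ is a normalized orthogonal sum of $Q$ translates of this curve, wrapped around the circle. It has the same bounds, and $\psi(y)=\bigotimes_i\psi_1(y_i)$. All entries are nonnegative, so
$$\langle\psi(y),\psi(y')\rangle\le\prod_i\big(1-c\min(1,|y_i-y_i'|^2)\big)\le e^{-c\min(1,|y-y'|^2)}.$$
Hence $\|\psi(y)-\psi(y')\|\ge c\min(1,|y-y'|)$.

Let $v$ be a unit vector. Because $\psi_1'\perp\psi_1$, the $m$ terms of $D\psi[v]$ are orthogonal, and so $c\le\|D\psi[v]\|\le C$. In $D^2\psi[v,v]$, the mixed terms for distinct pairs $\{i,j\}$ are orthogonal, and the diagonal terms have total norm at most $C\sum_iv_i^2$. So $\|D^2\psi\|\le C$. The triangle inequality gives $\|D^3\psi\|\le Cm^{3/2}$.

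Let $\mathcal S$ consist of all vectors $\psi(y)$, $\psi(y)-\psi(y')$, $D\psi(y)[v]$ and $D^2\psi(y)[v,v]$. It has radius at most $C$, and $\mathrm{Cov}(\mathcal S,t)\le(CMm^2/t)^{2m}$ for $t\le C$. By (F3), $w(\mathcal S)\le C\sqrt{m\log M}\le C\sqrt{K/C_1}$. For large $C_1$, with probability $1-e^{-cK}$, the matrix $\Gamma$ thus preserves all norms in $\mathcal S$ up to any prescribed small additive constant.

This gives the norm and derivative bounds, and also $\|D\Phi[v]\|\ge c$. Separation follows from Taylor's theorem when $|y-y'|$ is below a small constant, and from the additive bound otherwise. This proves (a).

For (b), $\Gamma^\top v\sim\mathcal N(0,I/K)$, so the supremum has mean at most $w(\mathcal S)/\sqrt K\le1/4$. Apply (F2). ∎

### A.5 The hard losses

**Layers and blocks.** Take independent copies $\Phi_t=\Gamma_t\psi$ for the *layers* $t=0,\dots,P$. Even layers take values in the first half of $\mathbb R^{2K}$ and odd layers in the second half. For $j=1,\dots,B$, *block* $j$ consists of the $J$ layers starting at $t_j=(j-1)J+1$. Layers $0$ and $P$ belong to no block.

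Block $j$ also has a standard Gaussian vector $\zeta_j\in\mathbb R^m$. Its *shift* $\xi_j$ is $\zeta_j/\sqrt K$, rounded to the nearest point of $Q^{-1}\mathbb Z^m$. Let $\omega_j$ list $\zeta_j$ and the entries of $\sqrt K\,\Gamma_t$ for the layers in block $j$. Then $\omega_j$ is a standard Gaussian vector. We call the instance *regular* if all its layers are regular.

Let $A$ be block diagonal with $m/2$ copies of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. It is a bijection of $Y$ and of $\mathcal U$, and both $A$ and $A^{-1}$ are $3$-Lipschitz. Define $\alpha_t(y)=Ay+\xi_j$ if $t+1=t_j$ for some $j$, and $\alpha_t(y)=Ay$ otherwise.

**The valley.** Fix a smooth function $\vartheta$ that rises from $0$ on $(-\infty,1/4]$ to $\pi/2$ on $[3/4,\infty)$. For $s\in[t,t+1)$ with $0\le t<P$, let
$$\Psi_s(y)=\cos\vartheta(s-t)\,\Phi_t(y)+\sin\vartheta(s-t)\,\Phi_{t+1}(\alpha_t(y)).$$
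Put $\Psi_s=\Phi_0$ for $s<0$ and $\Psi_s=\Phi_P$ for $s\ge P$. The image $\Psi_s(Y)$ is constant for $s$ within $1/4$ of an integer, so the change of parametrization there has no effect.

On a regular instance, $\Psi_s$ satisfies the derivative and separation bounds of Lemma 2 with other absolute constants. This is because its two summands are orthogonal. For a small absolute constant $\delta\le\min(c_0,1)/20$, define
$$H(s,x)=\big(1-\mathrm{dist}(x,\Psi_s(Y))^2/\delta^2\big)_+^2.$$

**The loss.** Choose smooth functions $\lambda$ and $r$ with derivatives in $[0,1/8]$ and second derivatives bounded by $C$, as follows.

- $\lambda(0)=0$, $\lambda'=1/8$ for $s\le P+1$, and $\lambda'=0$ for $s\ge P+2$.
- $r=1$ for $s\le P$. Also $r'=1/8$ on $[P+1,s^*]$, where $r(s^*)=100P$, and $r'=0$ for $s\ge s^*+1$.

For $(s,z)\in\mathbb R\times\mathbb R^{2K}$, set
$$W(s,z)=H\big(s,z/r(s)\big),\qquad f_\omega(s,z)=-\lambda(s)-r(s)\,W(s,z).$$
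These are $2K+1\le k$ coordinates, and $f_\omega$ ignores all others. Training starts at $(0,\Phi_0(0))$. Formally, we translate this point to the origin. There $W=1$ and $f_\omega=-1$, and the gap to the infimum is at most $103P\le\Delta$.

**Lemma 3 (Smoothness and sensitivity).** *On a regular instance, $\nabla f_\omega$ is bounded by $C$ and is $C$-Lipschitz. The norm and the local Lipschitz constant of $\nabla W$ are at most $C/r(s)$. For two regular instances with the same $\Gamma_0$ and $\Gamma_P$,*
$$\sup\|\nabla f_\omega-\nabla f_{\omega'}\|\le C\Big(\max_j\|\omega_j-\omega_j'\|/\sqrt K+\sqrt m/Q\Big).\tag{2}$$

*Proof.* We first show that nearest points are stable. Let $\Psi$ and $\Psi'$ satisfy the derivative and separation bounds, and suppose
$$\kappa=\|x-x'\|+\|\Psi-\Psi'\|_{C^1}\le\delta.$$
Let $\Psi(y)$ and $\Psi'(y')$ be nearest points to $x$ and $x'$ on the two images. Suppose the residuals $e=x-\Psi(y)$ and $e'=x'-\Psi'(y')$ have norm at most $2\delta$.

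Put $u=\Psi(y')-\Psi(y)$ and $a=|y-y'|$. Then $\|u-(e-e')\|\le\kappa$, so $\|u\|\le5\delta$. This forces $a<1$, and hence $ca\le\|u\|\le Ca$. Each residual is normal to its image, so Taylor expansion at $y$ and at $y'$ gives
$$|\langle u,e\rangle|\le C\delta a^2,\qquad|\langle u,e'\rangle|\le C\delta(a^2+\kappa a).$$
Therefore $c^2a^2\le\|u\|^2\le C\delta a^2+C\kappa a$. For small $\delta$ this yields
$$|y-y'|+\|e-e'\|\le C\kappa.\tag{3}$$

Taking $\kappa=0$ shows that the nearest point is unique within distance $2\delta$. By Danskin's theorem, in that region
$$\nabla_{s,x}\,\mathrm{dist}(x,\Psi_s(Y))^2=\big(-2\langle e,\partial_s\Psi_s(y)\rangle,\ 2e\big).\tag{4}$$
Both $H$ and $\nabla H$ vanish at distance $\delta$ or more. So (3) and (4) show that $\nabla H$ is bounded by $C$ and is $C$-Lipschitz.

For $s\le P$ we have $W=H$. For $s\ge P-1/4$, the function $H$ does not depend on $s$ and vanishes unless $\|x\|\le2$. On that set, the first two derivatives of $(s,z)\mapsto z/r(s)$ are $O(1/r)$. This proves the bounds on $W$. The bounds on $f_\omega$ follow from
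$$\nabla f_\omega=-r\nabla W-(\lambda'+r'W)\,\mathbf e_s,\tag{5}$$
where $\mathbf e_s$ is the unit vector in the $s$ direction.

For (2), let $\kappa'$ be the quantity in parentheses. At a given $s$, the map $\Psi_s$ involves at most two matrices and one shift. Passing from $\omega$ to $\omega'$ thus changes $\Psi_s$, $D\Psi_s$ and $\partial_s\Psi_s$ by at most $C\kappa'$. If $\kappa'$ is small, (3) and (4) show that $\nabla H$ changes by at most $C\kappa'$. Otherwise the same bound follows from boundedness. Finally, $r=1$ for $s\le P$, and the two losses agree for $s\ge P$. ∎

**Lemma 4 (The losses are trainable).** *For a small absolute constant $\epsilon$ and a large absolute constant $L$, every regular instance has $f_\omega\in\mathcal F$ and $\mathrm{Prog}(f_\omega)\ge90P-1$.*

*Proof.* Membership in $\mathcal F$ follows from Lemma 3. Consider a baseline step $v=\mathrm{top}_k(u)$, and write $g=\nabla f_\omega$. Let $I$ be a set of $k$ coordinates that contains $(s,z)$, and let $I'$ be the selected set. Then
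$$\|u_{I\setminus I'}\|\le\|u_{I'\setminus I}\|=\|(u-g)_{I'\setminus I}\|\le\epsilon/4.$$
So $v$ is within $\epsilon/2$ of $g$ on the coordinates $(s,z)$, which are the only ones that matter. By (5), on these coordinates $-v=r\nabla W+e$ with $\|e\|\le1/4+\epsilon/2\le1/2$.

We claim that $W\ge0.9$ throughout the run. A step changes $W$ by at most $C/L\le0.05$, so it suffices to consider $0.9\le W\le0.95$. In this range, (4) gives $r\|\nabla W\|\ge\|\nabla_xH\|\ge1/(2\delta)\ge1$. By Lemma 3, the step increases $W$ by at least
$$\frac1{2rL}-\frac C{rL^2}\ge0.$$
This proves the claim.

Now suppose $W\ge0.9$ and $s\le s^*$. Let $x=z/r$, let $\Psi_s(y)$ be its nearest point, and put
$$X=\big(1,\ r\,\partial_s\Psi_s(y)+r'x\big).$$
Since $\partial_s\Psi_s=0$ whenever $r>1$, we have $\|X\|\le C$. Along $X$, the point $x$ moves with velocity $\partial_s\Psi_s(y)$, so (4) gives $\langle\nabla W,X\rangle=0$. By (5), $\langle\nabla f_\omega,X\rangle\le-0.9/8$.

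The gradient is $k$-sparse, so $\|\nabla f_\omega\|_{(k)}\ge c>\epsilon$. By Proposition 1, the run cannot end at such a point. It therefore ends with $s>s^*$, where $f_\omega\le-90P$. ∎

**The position of an output.** By Lemma 4, a useful output $(s,z)$ has $f_\omega\le-45P$. Since $\lambda\le3P$, it has $rW\ge42P$. Thus $r\ge42P$, $s>P$, and $z/r$ is within $\delta$ of $\Phi_P(Y)$. Define its *position* to be the $y\in Y$ for which $\Phi_P(y)$ is the nearest point.

If two useful outputs are within distance $\delta P$, their values of $z/r$ differ by at most $3\delta P/(42P)\le\delta$. Their nearest points then differ by at most $3\delta$. By regularity, for instances that share $\Gamma_0$ and $\Gamma_P$,
$$\text{useful outputs within distance }\delta P\text{ have positions at distance less than }1.\tag{6}$$

### A.6 Every block affects the output

**Lemma 5.** *Fix a $T$-round protocol in the sum model, its seed, and a partition of $Y$ into cubes of side $b$. Let $\omega'$ be obtained from $\omega$ by resampling block $j$. The probability that both instances are regular, both clean outputs are useful, and their positions lie in the same cube is at most $e^{-cK}$.*

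*Proof.* **Step 1: a simulator that reads few columns.** The simulator knows the shifts and reads the matrices only as needed. A *box* is an $\ell_\infty$-ball in one layer, and the simulator reads all columns in its boxes. A point $y$ is *known* in layer $t$ if all columns used by $\Phi_t(y)$ have been read. The first box has radius $2$ around $0$ in layer $0$, and it reveals the starting point.

Consider a query $(s,z)$, and let $x=z/r(s)$. Some layer $t$ has weight at least $1/\sqrt2$ in $\Psi_s$. Let $v$ be the component of $x$ in that layer's half of $\mathbb R^{2K}$, divided by that weight. The simulator proceeds as follows.

1. It enlarges the radius of every box by $4$.
2. It looks for a known $y$ with $\|\Phi_t(y)-v\|\le2\delta$. If there is none, it answers as if $W$ and $\nabla W$ were zero.
3. Otherwise it opens a box of radius $5$ around $y$. If $\Psi_s$ involves a second layer, it also opens a box of radius $5$ there, around $\alpha_t(y)$ or $\alpha_{t-1}^{-1}(y)$ as appropriate. It answers using (4) and (5), minimizing the distance only over points whose layer-$t$ parameter is within $1$ of $y$.

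The simulator treats the protocol's output as one more query, and then enlarges every radius by $b$. It ends with at most $2T+3\le b$ boxes, each of radius at most $2b$.

Suppose the instance is regular. If $x$ is at distance at least $\delta$ from $\Psi_s(Y)$, the answer is correct. Otherwise the true nearest point has a layer-$t$ parameter $y^*$ with $\|\Phi_t(y^*)-v\|\le2\delta$. Any $y$ found in item 2 then has $\|\Phi_t(y)-\Phi_t(y^*)\|\le4\delta$. So $|y-y^*|<1$, and the answer is again correct.

The simulator can therefore err only if some point that is unknown after item 1 has $\|\Phi_t(y)-v\|\le2\delta$. On a regular instance, this implies $\langle\Phi_t(y),v/\|v\|\rangle\ge1/2$.

An unknown point uses no column that was read before item 1, since otherwise the enlargement would have made it known. The vector $v$ and the set of unknown points are determined by the earlier reads. Given those reads, the unread columns are still independent Gaussians. By Lemma 2(b), the probability that the instance is regular and the simulator ever errs is at most $(T+1)e^{-cK}$. This holds for any fixed shifts.

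**Step 2: hiding the new shift.** Run one simulator on the instance $\omega$. For the instance $\omega'$, first change coordinates. For $t\ge t_j$, put
$$\tau_t=A^{t-t_j}\xi_j'\in\mathcal U,\qquad\widetilde\Gamma_t[u]=\Gamma_t'[u+\tau_t].$$
Replacing $\Gamma_t'$ by $\widetilde\Gamma_t$ and $\xi_j'$ by $0$ only reparametrizes each $\Psi_s$, so the loss is unchanged. Run a second simulator on this description. Given the shifts, its matrices are independent Gaussians, so Step 1 applies to it.

The two instances share their matrices in the layers $t\ge t_j+J$, which include layer $P$. Say that the simulators *meet* if, in one of these layers, the second reads a site $u$ and the first reads $u+\tau_t$.

Suppose the event of the lemma occurs and neither simulator errs. In the original coordinates, each simulator then has a final box in layer $P$ that contains the common cube. So they meet.

**Step 3: meetings are rare.** Condition on all shifts, the matrices before block $j$, and everything read by the first simulator. Until a meeting occurs, every new column that the second simulator reads in a layer $t\ge t_j$ is a fresh Gaussian. The probability of a meeting is therefore unchanged if we give the second simulator independent fresh matrices in all these layers. In this modified experiment, the boxes of both simulators are jointly independent of $\zeta_j'$.

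Fix a pair of boxes, one from each simulator, in a layer $t\ge t_j+J$. They produce a meeting only if $\tau_t$ is within $\ell_\infty$-distance $4b$ of the difference of their centers. Since $Q\ge3^P$, the vector $\tau_t$ is within $\ell_\infty$-distance $1$ of $A^{t-t_j}\zeta_j'/\sqrt K$.

Take the first coordinate in each of the $m/2$ coordinate pairs of this last vector. These are independent Gaussians with standard deviation at least $2^J/\sqrt K\ge M$. Modulo $M$, each has density at most $2/M$. The pair of boxes thus produces a meeting with probability at most $(20b/M)^{m/2}\le b^{-4m}$.

There are at most $b^2$ pairs of boxes. The event of the lemma therefore has probability at most
$$2(T+1)e^{-cK}+b^{-3m}.$$
This is at most $e^{-c'K}$, because $k\ge C\ell$ and $m\log b\ge K/(20C_1)$. ∎

### A.7 Proof of Theorem 2

*Part (a).* Suppose a protocol is a $(\delta P,\beta)$-certified defense at budget $\rho$. Note that $\delta P\ge c\Delta/\epsilon$.

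Partition $Y$ into cubes of side $b$, with a uniformly random offset. Let $\omega_0$ consist of this offset, the seed, $\Gamma_0$ and $\Gamma_P$. For each cube $a$, let $E_a$ be the set of $\omega$ such that:

- the instance is regular;
- both conditions of Definition 3 hold on $f_\omega$ for this seed;
- the position of the clean output lies in $a$, at distance more than $1$ from its boundary.

The probability that $\omega$ lies in no $E_a$ is at most
$$(P+1)e^{-cK}+\beta+2m/b\le3\beta.$$
Lemma 5 gives the third hypothesis of Lemma 1, with $q=e^{-cK}$.

It remains to check the first hypothesis. Take $\omega\in E_a$ and $\omega'\in E_{a'}$ with $\max_j\|\omega_j-\omega_j'\|<\nu$, where $\nu=c\rho\sqrt K$. By (2) and the choice of $Q$, the two gradients differ by at most $\rho$ everywhere.

Replying with $\nabla f_{\omega'}$ is therefore a permitted attack on $f_\omega$. Its output is the clean output for $f_{\omega'}$. The certificate places the two outputs within distance $\delta P$. By (6), their positions are at distance less than $1$, so $a=a'$.

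Lemma 1 now gives $c\rho\sqrt K\le C\beta/(B\sqrt K)$. Undoing the rescaling,
$$\frac\rho\epsilon\le\frac{C\beta}{BK}\le\frac{C\beta\ell}{Nk}.$$
This proves (a). The argument used the certificate only on the regular losses $f_\omega$.

*Part (b).* The gradients of these losses lie in a ball $\mathcal B\subset\mathbb R^k$ of radius $C\epsilon$. Draw an infinite sequence of independent uniform points from the $G$-neighborhood of $\mathcal B$. For $g\in\mathcal B$, let $x(g)$ be the first of these points within distance $G/4$ of $g$.

Then $x(g)$ is uniform in that ball and has mean $g$. The volume of the unit ball in $\mathbb R^{k-1}$ is at most $\sqrt k$ times that in $\mathbb R^k$. Bounding the symmetric difference of two balls therefore gives
$$\Pr[x(g)\ne x(g')]\le C\sqrt k\,\|g-g'\|/G.$$
Also, $x$ is constant on the $\eta$-ball around a given point with probability at least $\big((G-4\eta)/(G+4\eta)\big)^k$. This tends to $1$ as $\eta\to0$.

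Fix a finite $\eta$-net of $\mathcal B$ with $\eta$ sufficiently small, and take $n$ independent copies $x_1,\dots,x_n$ of the map $x$. Apply the law of large numbers to the means at net points, the disagreements between pairs of net points, and the events of constancy around net points. For all large $n$, there is then a realization such that, for all $g,g'\in\mathcal B$,
$$\Big\|\frac1n\sum_ix_i(g)-g\Big\|\le\frac\epsilon8,\qquad\frac{\#\{i:x_i(g)\ne x_i(g')\}}n\le\frac{C\sqrt k\,\|g-g'\|}G+\frac p2.$$
The lists $(x_i(\nabla f_\omega(\theta)))_{i\le n}$ are valid clean replies in the device model.

Given a protocol for the device model, build one for the sum model as follows. Project each reply onto $\mathcal B$ and pass on the corresponding list. An attack with budget $\rho=cpG/\sqrt k$ changes at most $pn$ entries of this list. So the new protocol inherits the certificate on every regular $f_\omega$.

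The argument for (a) gives $cpG/\sqrt k\le C\beta\epsilon\ell/(Nk)$, which proves (b). ∎

## B Limitations

**Scope of the lower bound:** Theorem 2 is a worst-case statement and needs $N$ and $k$ to be at least logarithmic. It concerns protocols that keep half of the baseline's loss reduction. It does not cover protocols that promise only a stationary point, and it does not cover secret seeds. In part (b), the honest replies are bounded gradient estimates, and they need not be gradients of smooth per-device losses.

**Scope of the upper bound:** The rules that attain the thresholds are not computationally efficient. The linear-time rule loses a factor $\sqrt k$ in the sum model. We report no experiments.
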